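# Variance-Aware Gap-Dependent Lower Bounds for Online Reinforcement Learning: Tied Actions Cost the 2/3-Norm of the Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the per-step variances of an episodic tabular Markov decision process enter its gap-dependent regret. The fine-grained bound of Zhang, Xue and Zheng (2026) charges the optimal actions that follow a suboptimal one through the $\ell_{1/2}$ quasi-norm of the variances. Existing lower bounds are additive over actions and correspond to the $\ell_1$ norm. We show that neither is the right norm. For every admissible variance profile $q$, we construct an instance with $S$ states and gap $\Delta$ on which any algorithm with a standard worst-case guarantee has regret $\Omega(S\|q\|_{2/3}\sqrt{\log K}/\Delta)$ over $K$ episodes. For equal variances, this raises the lower bound in the horizon from $H$ to $H^{3/2}$. We then give an algorithm, based on a goodness-of-fit test for ties, that attains the $\ell_{2/3}$ quasi-norm for the first-step gaps of every MDP and matches the lower bound up to a factor $\sqrt{\log K}$. Finally, we show that the $\ell_{1/2}$ term is tight for UCB-Bernstein+, so improving it requires a different algorithm.

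## 1 Introduction

In online reinforcement learning (RL), an agent must collect reward in an environment that it learns about only by acting. We consider episodic tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and $H$ steps, played for $K$ episodes, or $T=KH$ steps in total. The worst-case regret grows like $\sqrt T$ (Jin et al., 2018). It becomes logarithmic when every suboptimal action loses at least a fixed amount (Simchowitz and Jamieson, 2019; Yang et al., 2021).

Logarithmic bounds have been refined in two ways. *Fine-grained* bounds use the individual gaps $\Delta_h(s,a)$ (Xu et al., 2021; Dann et al., 2021; Zhang, Zheng and Xue, 2026). *Variance-aware* bounds use the conditional variances of the optimal value function (Chen et al., 2025). Zhang, Xue and Zheng (2026), henceforth ZXZ, obtain both with the model-free algorithm UCB-Bernstein+. Write $\|y\|_p=(\sum_t y_t^p)^{1/p}$. Their Theorem 3.1, with $\beta=\Delta_{\min}^{1/3}$, bounds the expected regret by

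$$
\tilde O\Bigg(\sum_{h}\sum_{\Delta_h(s,a)>0}\frac{H^3\,\mathbb Q_h^\star}{\Delta_h(s,a)}+\sum_h\frac{H\,\big\|(\mathbb Q_t^\star|Z_{\mathrm{opt},t}|)_{t>h}\big\|_{1/2}}{\Delta_{\min,h}}+\mathrm{poly}(H,S,A)\big(1+\Delta_{\min}^{-1/3}\big)\Bigg).\tag{1}
$$

Here $\mathbb Q^\star_t$ is the largest conditional variance at step $t$, and $Z_{\mathrm{opt},t}$ is the set of optimal state-action pairs at that step.

The second term of (1) is the cost of checking that nothing better lies behind a suboptimal action. Some such term is necessary when optimal actions are tied (Xu et al., 2021). However, the known lower bounds add one contribution per triple. For $H$ steps of equal variance they grow like $H$. The best model-based upper bounds grow like $H^2$ (Dann et al., 2021; Chen et al., 2025), and (1) grows like $H^3$. The form of (1) therefore raises a specific question:

> *Which norm of the per-step variances must an algorithm pay in order to rule out a suboptimal action?*

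The usual method compares an MDP with one alternative at a time, which leads to the $\ell_1$ norm. It misses the fact that a chain of ties can be broken in exponentially many ways, and that the learner must exclude all of them. We show that the answer is the $\ell_{2/3}$ quasi-norm. Our contributions are as follows.

**A Lower Bound for All Algorithms (Theorem 3.1).** For each admissible profile $q$, we build an MDP with $\mathbb Q^\star_t=q_t$ that forces regret $\Omega(S\|q\|_{2/3}\sqrt{\log K}/\Delta_{\min})$. Hence $H\|\cdot\|_{1/2}$ in (1) can be replaced by $H^a\|\cdot\|_p$ only if $a+1/p\ge3/2$ (Corollary 3.2). To our knowledge, this is the first gap-dependent lower bound that is superlinear in the number of tied triples at fixed variance.

**A Matching Upper Bound (Theorem 3.3).** Our algorithm TieTest needs no knowledge of gaps or variances. On every MDP, its coefficient for the inverse first-step gap is the $\ell_{2/3}$ quasi-norm of the reachable variances, up to a logarithm. Gaps at later steps are handled only with a polynomial coefficient.

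**Tightness for UCB-Bernstein+ (Theorem 3.4).** On our instances, UCB-Bernstein+ pays the whole second term of (1), including the factor $H$.

**Technical Novelty.** The proofs adapt ideas from hypothesis testing in two ways.

(a) We hide an independent random sign at each step, following Ingster's method (Ingster and Suslina, 2003). The two actions are mirror images, so adaptive play gives no extra information about the signs. The exponent $2/3$ then arises as in identity testing (Valiant and Valiant, 2017).

(b) We turn a quadratic test on Bellman residuals into a confidence bound that is valid for every MDP. It certifies that all continuations of an action have nearly the same value, using too few samples to rank them.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbol $\lesssim$ hides universal constants.

**Tabular Episodic MDP.** We use the model of ZXZ, with $A\ge2$. A triple $x=(s,a,h)$ has a deterministic reward $r(x)\in[0,1]$ and a next-state distribution $\mathbb P_x$. We write $\mathbb P_xf$ and $\mathbb V_x(f)$ for the mean and variance of $f$ under $\mathbb P_x$, with value functions taken at step $h+1$. An adversary chooses the initial states $s_1^k$.

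**Value Functions and Regret.** The functions $V^\pi_h$, $V_h^\star$ and $Q_h^\star$ have their usual meaning, and $\mathrm{Regret}(T)=\sum_{k}(V_1^\star-V_1^{\pi^k})(s_1^k)$. Let $\iota_1=\log(SAT)$.

**Suboptimality Gaps.** The gap of $x=(s,a,h)$ is $\Delta_x=\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The expected regret equals the expected sum of the gaps of all visited triples. We write $\Delta_{\min}$, $\Delta_{\min,h}$ and $\Delta_{\min,h}(s)$ for the smallest positive gap overall, at step $h$, and at $(s,h)$, with $\min\emptyset=\infty$. Let $\Delta_{\ge2}=\min_{h\ge2}\Delta_{\min,h}$ and $Z_{\mathrm{opt},h}=\{(s,a):\Delta_h(s,a)=0\}$.

**Variances.** Let $\sigma_x^2=\mathbb V_x(V^\star)$, and let $\mathbb Q_h^\star$ be the largest $\sigma_x^2$ at step $h$.

**Definition 2.1.** A nonzero vector $q=(q_2,\dots,q_{H-1})\ge0$ is an *admissible profile* if $\sum_t q_t/(H-t)^2\le1/8$.

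For example, $q_t\equiv1/16$ is admissible for every $H\ge3$.

**Definition 2.2.** For an initial state $s$, let $B(s)=(\sum_x\sigma_x^{4/3})^{3/2}$. The sum runs over the triples that some policy reaches from $s$ with positive probability.

## 3 Main Results

### 3.1 The Hard Instance

Fix $S\ge4$, an admissible profile $q$, and

$$
0<\Delta\le\min\Big\{\frac12,\ \frac{\|q\|_{2/3}}{12H^{3/2}}\Big\}.\tag{2}
$$

Set $M=S-3$ and $p_t=4q_t/(H-t)^2$, with $p_H=0$. Then $\sum_tp_t\le1/2$. The MDP $\mathcal M_0$ has actions $\{+1,-1\}$, *chain* states $i\in[M]$, and three absorbing states $s_+,s_0,s_-$ that pay $1$, $1/2$ and $0$ per step.

- At step 1 in state $i$, the action $-1$ (*skip*) pays $\Delta$ and moves to $s_0$. The action $+1$ (*enter*) pays $0$ and stays at $i$.
- At step $t\ge2$ in state $i$, both actions pay $1/2$. They move to each of $s_+$ and $s_-$ with probability $p_t/2$, and otherwise stay at $i$.

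The initial states cycle through $[M]$, so each occurs at least $K_0=\lfloor K/M\rfloor$ times. For $S=4$, the initial state is fixed.

For $t\ge1$, we have $V^\star_{t+1}(i)=V^\star_{t+1}(s_0)=(H-t)/2$. Thus entering has gap $\Delta$, and every other action is optimal. Moreover, $\mathbb Q_1^\star=\mathbb Q_H^\star=0$, while $\mathbb Q_t^\star=q_t$ and $|Z_{\mathrm{opt},t}|=2S$ for $2\le t<H$. The first term of (1) vanishes, and the second equals $2SH\|q\|_{1/2}/\Delta$.

### 3.2 TieTest Algorithm

Let $D=HSA$, $\iota=3\log(2SAT)$ and $\Gamma=80D^4\iota^2$. Let $J$ be the least odd integer with $J\ge8\iota$. TieTest runs a separate copy for each initial state, and we describe the copy for $s_1$.

The copy keeps a set of *active* triples. Initially these are all $(s_1,a,1)$ and all triples with $h\ge2$. An active policy is a deterministic policy that uses only active triples. Within a phase, "active" refers to the start of that phase. For a substochastic kernel $\hat{\mathbb P}$, let $\hat d^\pi(x)$ be the probability that $\pi$ visits $x$ from $s_1$ under $\hat{\mathbb P}$. Vectors are indexed by active triples, and their products and powers are taken coordinatewise.

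**Algorithm 1 (TieTest).** In phase $j=0,1,\dots$, set $L=2^j$ and $N=DL$, and do the following.

1. **Pilot model.** Process the active triples $x$ in increasing order of step. Choose an active policy $\pi_x$ that maximizes $\hat d^\pi(x)$, and call the maximum $\mu(x)$. Play $\pi_x$ for $L$ episodes. Let $m(x)$ be the number of visits to $x$ in these episodes, and let $\bar{\mathbb P}_x$ be the empirical next-state distribution. If there is no visit, use $m(x)=1$ and $\bar{\mathbb P}_x=0$. Set
$$
\hat{\mathbb P}_x(s')=\Big(\sqrt{\bar{\mathbb P}_x(s')}-\sqrt{\iota/m(x)}\Big)_+^2,\qquad \kappa(x)=1+L\mu(x).
$$

2. **Coarse elimination.** By backward induction, set $\hat Q(x)=r(x)+\hat{\mathbb P}_x\hat V$, with $\hat Q(x)=0$ if $x$ had no visit. Here $\hat V_h(s)$ is the largest $\hat Q$ among the active actions at $(s,h)$. Discard $x=(s,a,h)$ if $\hat Q(x)+\sqrt{\Gamma/\kappa(x)}<\hat V_h(s)$. Call the remaining triples, and the policies that use only them, *surviving*.

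3. **Sampling.** Set
$$
u(x)=\Big(\min_{c\in[0,H]}\sqrt{\hat{\mathbb P}_x(\hat V-c)^2}-\frac{\Gamma}{\sqrt{\kappa(x)}}\Big)_+,\qquad U=\sum_xu(x)^{4/3}.
$$
Choose a mixture $\rho$ of the vectors $\hat d^\pi$, with $\pi$ active, that maximizes $\sum_{u(x)>0}u(x)^{4/3}\log\rho(x)$. Play $8JN$ episodes with policies drawn independently from this mixture, and play each $\pi_x$ for $8JL$ episodes.

   Let $n(x)=\lfloor\max\{N\rho(x),L\mu(x)\}\rfloor$. Split the first $2Jn(x)$ transitions from $x$ in these episodes into $2J$ batches of size $n(x)$. If there are too few, end the phase. Let $Y^l(x)$ be the average of $r(x)+\hat V_{h+1}(s')-\hat V_h(s)$ over batch $l$, with $Y^l(x)=0$ if $n(x)=0$.

4. **Test.** Set
$$
\Lambda^2=\Gamma^3+\frac{U^{3/2}L}{D^2},\qquad R^2=\frac{2D\Lambda^2}{L^2},\qquad v(x)=\frac{\sqrt U\,u(x)^{4/3}}{N\rho(x)}+\frac{\Lambda^2}{\kappa(x)^2},
$$
where the first term of $v(x)$ is zero if $u(x)=0$. Let $\Pi$ be the orthogonal projection onto the span of all $v^{1/2}(\hat d^\pi-\hat d^{\pi'})$, where $\pi,\pi'$ are surviving policies with the same first action. For each surviving first action $a$, fix from the pilot data a surviving policy $\pi_a$ that starts with $a$. Compute
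$$
\chi=\operatorname*{median}_{l\in[J]}\big\langle\Pi v^{-1/2}Y^{2l-1},\Pi v^{-1/2}Y^{2l}\big\rangle,\qquad F(a)=\operatorname*{median}_{l\in[J]}\big\langle\hat d^{\pi_a},Y^{2l}\big\rangle.
$$
Discard $(s_1,a,1)$ if $\max_{a'}F(a')-F(a)>w$, where $w=R(38+3\sqrt{\chi_+})$.

### 3.3 Theoretical Guarantees

Our main result applies to any algorithm, even one that is given $q$, $\Delta$ and $K$.

**Theorem 3.1.** *Let $q$ be admissible and let $\Delta$ satisfy (2). Suppose that an algorithm has expected regret at most $G$ on every MDP with $S$ states, two actions, horizon $H$ and $\Delta_{\min}\ge\Delta/H$. If $\ell=\log(\Delta K_0/(8G))>0$, then on $\mathcal M_0$,*

$$
\mathbb E(\mathrm{Regret}(T))\ \ge\ \frac{(S-3)\,\|q\|_{2/3}\sqrt{\ell}}{128\,\Delta}.
$$

The proof is in Appendix C. Any worst-case guarantee $G=\mathrm{poly}(H,S)K^{1-c}$ with $c>0$ gives $\ell\ge(c/2)\log K$ once $K\ge\mathrm{poly}(H,S,1/\Delta)$. Adding idle steps at the start moves the gap to any step $h$, so the theorem applies to each summand of the second term of (1).

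For equal variances $q_t\equiv\bar q$, the bound has order $S\bar qH^{3/2}\sqrt{\log K}/\Delta$. An additive bound, of the kind proved by Xu et al. (2021) and Dann et al. (2021), has order $S\bar qH\log K/\Delta$. Ours is larger by $\sqrt{H/\log K}$, so it dominates until $K$ is exponential in $H$.

The theorem limits improvements of (1) even when all other terms are allowed to become much worse.

**Corollary 3.2.** *Let $a\ge0$, $p>0$, $c\ge1$ and $\theta\in[0,1)$. Suppose that an algorithm satisfies, for all MDPs and all $K$,*

$$
\mathbb E(\mathrm{Regret}(T))\le c(SA\iota_1)^c\Bigg[\sum_h\frac{H^a\big\|(\mathbb Q_t^\star|Z_{\mathrm{opt},t}|)_{t>h}\big\|_p}{\Delta_{\min,h}}+H^c\Bigg(\sum_h\sum_{\Delta_h(s,a)>0}\frac{\mathbb Q_h^\star}{\Delta_h(s,a)}+1+\Delta_{\min}^{-\theta}\Bigg)\Bigg].
$$

*Then $a+1/p\ge3/2$.*

In particular, the additive bound with $a=0$ and $p=1$ is impossible. Next, we show that the $\ell_{2/3}$ quasi-norm can be attained.

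**Theorem 3.3.** *On every MDP, TieTest satisfies*

$$
\mathbb E(\mathrm{Regret}(T))\lesssim\sum_s\frac{B(s)\,\iota_1}{\Delta_{\min,1}(s)}+\mathrm{poly}(H,S,A,\iota_1)\Big(1+\frac1{\Delta_{\ge2}}\Big).
$$

*It also satisfies $\mathbb E(\mathrm{Regret}(T))\le\mathrm{poly}(H,S,A,\iota_1)\sqrt K$.*

The proof is in Appendix E. The second bound makes TieTest subject to Theorem 3.1. On $\mathcal M_0$, we have $\Delta_{\ge2}=\infty$ and $B(i)=2^{3/2}\|q\|_{2/3}$. For small $\Delta$, the two theorems therefore agree in $S$, $H$, $\Delta$ and the whole profile, up to a factor $\sqrt{\log K}$.

On a general MDP, $B(s)\le(SA)^{3/2}\|(\mathbb Q^\star_t)_t\|_{2/3}$. Hence the best possible coefficient of $1/\Delta_{\min,1}$ is the $\ell_{2/3}$ quasi-norm of the per-step variances, up to $\mathrm{poly}(S,A,\iota_1)$.

Finally, no better analysis of UCB-Bernstein+ can approach this rate.

**Theorem 3.4.** *Run UCB-Bernstein+ on $\mathcal M_0$ with the parameters of ZXZ, namely $(C_1,C_2,C_3)=(8,119,2)$ and $\delta=1/(8T)$. There is a universal constant $C$ such that, if $K\ge CH^6S^2\iota_1/\Delta^2$, then*

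$$
\mathbb E(\mathrm{Regret}(T))\ \ge\ \frac{(S-3)\,H\,\|q\|_{1/2}\,\iota_1}{64\,\Delta}.
$$

The proof is in Appendix F. For equal variances and small $\Delta$, UCB-Bernstein+ thus loses a factor $H^{3/2}$ against TieTest.

## 4 Our Technical Tool: Hidden Signs

We first explain informally where the three norms come from. Tilt step $t$ of a chain so that one action gains $\alpha_t$ and the other loses $\alpha_t$. Entering becomes optimal once $\sum_t\alpha_t$ is a large enough multiple of $\Delta$. After $n$ entries, the squared signal-to-noise ratio at step $t$ is about $n\alpha_t^2/q_t$.

- If the learner knows which action is favored at each step, the evidence is $\sum_tn\alpha_t^2/q_t$. The least visible tilt has $\alpha_t\propto q_t$, and detecting it takes $n\approx\|q\|_1/\Delta^2$.
- If the learner uses a separate confidence interval at each step, it must allow every $\alpha_t$ to be as large as $\sqrt{q_t/n}$. It then needs $n\approx\|q\|_{1/2}/\Delta^2$.
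- If the favored actions are independent random signs, the first-order evidence cancels and leaves $\sum_t(n\alpha_t^2/q_t)^2$. The least visible tilt has $\alpha_t\propto q_t^{2/3}$, and detecting it takes $n\approx\|q\|_{2/3}/\Delta^2$.

The next lemma makes the cancellation precise. It takes the divergence under the untilted law, which is the direction needed for the factor $\sqrt\ell$.

**Lemma 4.1.** *Let $p\in[0,1]$ and $\eta\in[0,1/2]$. Let $P_\eta$ be the law of $n$ independent variables that equal $\pm1$ with probability $p(1\pm\eta)/2$ and $0$ otherwise. Then*

$$
\mathrm{KL}\big(P_0\,\big\|\,\tfrac12P_\eta+\tfrac12P_{-\eta}\big)\le\tfrac12(np\eta^2)^2.
$$

*Proof.* Write $\eta=\tanh\tau$, so that $\tau\le1.1\eta$. Let $j$ be the number of nonzero variables and $X$ their sum. Since $1\pm\eta=e^{\pm\tau}/\cosh\tau$, the density of the mixture with respect to $P_0$ is $\cosh(\tau X)/\cosh^j\tau$. This equals 1 when $j\le1$.

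For $j\ge2$, we use $y^2/2-y^4/12\le\log\cosh y\le y^2/2$. Under $P_0$, we have $\mathbb E(X^2\mid j)=j$ and $\mathbb E(X^4\mid j)=3j^2-2j$. Hence

$$
\mathbb E\big(j\log\cosh\tau-\log\cosh(\tau X)\mid j\big)\le\frac{\tau^4(3j^2-2j)}{12}\le\frac{\tau^4j(j-1)}3\le\frac{\eta^4j(j-1)}2.
$$

Finally, $\mathbb E\,j(j-1)\le n^2p^2$. ∎

TieTest performs the corresponding test. When all later actions are tied, the projected mean of the Bellman residuals $Y^l$ vanishes up to second-order errors. The statistic $\chi$ estimates its squared norm, and multiplying independent batches removes the bias that squaring would create. The weights $u^{4/3}$ keep the fluctuation of $\chi$ bounded by a constant, while $R$ has order $\sqrt{B(s_1)/N}$ up to lower-order terms.

## 5 Conclusion

We have shown that ruling out a suboptimal action with ties behind it costs the $\ell_{2/3}$ quasi-norm of the per-step variances. Fine-grained regret is therefore not additive over steps at polynomial time scales. The $\ell_{1/2}$ term of ZXZ is exact for their algorithm, and a test for ties improves on it.

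Our upper bound is sharp only for first-step gaps. When all steps have comparable gaps, we do not know whether $H^{3/2}$ remains attainable, and the best horizon exponent lies between $3/2$ and $2$. TieTest is also model-based and has large lower-order terms. Whether a model-free algorithm with low switching cost can match it is open.

---

Appendix A discusses related work, and Appendix B states auxiliary lemmas. Appendix C proves Theorem 3.1 and Corollary 3.2. Appendix D analyzes one phase of TieTest. Appendices E and F prove Theorems 3.3 and 3.4.

## A Related Work

**Gap-Dependent Upper Bounds.** Simchowitz and Jamieson (2019) introduced a charge of order $1/\Delta_{\min}$ for each optimal triple. Dann et al. (2021) refined it through return gaps, and Chen et al. (2025) through a conditional total variance. On $\mathcal M_0$, both refinements have a leading term of order $SH\|q\|_1/\Delta$, up to logarithms. The $\ell_{1/2}$ form appears without variances in Zhang, Zheng and Xue (2026).

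**Gap-Dependent Lower Bounds.** The closest result is that of Xu et al. (2021). They place many tied actions behind a few suboptimal ones, as we do, and obtain a bound linear in the number of ties. Chen et al. (2025) prove a variance-aware bound that is a sum over suboptimal triples. Dann et al. (2021) specialize the asymptotic program of Graves and Lai (1997), and show that optimistic algorithms can miss it. Wagenmaker and Foster (2023) study when that program describes finite-time regret. Ji et al. (2026) study ties among the best arms of a bandit, from a minimax viewpoint.

**Testing and Exploration.** Random-sign mixtures and quadratic statistics are classical (Ingster and Suslina, 2003). Confidence sets whose radius is estimated by such a statistic were studied by Baraud (2004) and by Robins and van der Vaart (2006). Kong et al. (2020) show that an optimal value can be cheaper to estimate than a good policy. Our pilot step follows the layer-by-layer exploration of Qiao et al. (2022). Our sampling rule is a weighted version of the logarithmic design of Li et al. (2024).

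## B Auxiliary Lemmas

**Lemma B.1** (Okamoto, 1959). *If $X$ is binomial, then $|\sqrt X-\sqrt{\mathbb EX}|\le\sqrt\iota$ with probability at least $1-2e^{-\iota}$.*

This follows from the Chernoff bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$.

**Lemma B.2.** *Let $J$ be odd. If each of $J$ independent variables lies in a fixed interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-J/8}$.*

This follows from Hoeffding's inequality.

**Lemma B.3.** *Take $n\ge2$ independent copies of a variable in $[0,H]$ with mean $\nu$ and variance $\sigma^2$. Let $\hat\nu$ and $\hat\sigma^2$ be the empirical mean and variance, normalized by $n$. With probability at least $1-3e^{-\iota}$,*

$$
\hat\nu+\min\Big\{4\hat\sigma\sqrt{\iota/n}+6H\iota/n,\ 2H\sqrt{\iota/n}\Big\}\ge\nu+\sigma\sqrt{\iota/n}.
$$

*Proof.* Each of the following fails with probability at most $e^{-\iota}$:

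- Hoeffding's inequality, $\nu-\hat\nu\le H\sqrt{\iota/(2n)}$;
- Bernstein's inequality, $\nu-\hat\nu\le\sigma\sqrt{2\iota/n}+H\iota/n$;
- the bound $\sigma\le\sqrt2\hat\sigma+2H\sqrt{\iota/n}$, which follows from Theorem 10 of Maurer and Pontil (2009).

The first, with $\sigma\le H$, handles the second branch of the minimum. The other two handle the first branch. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $U_q=\sum_tq_t^{2/3}$, so that $\|q\|_{2/3}=U_q^{3/2}$. Let $I=\{t:q_t^{2/3}\ge U_q/(2H)\}$. For $t\in I$, set

$$
\alpha_t=\frac{8\Delta q_t^{2/3}}{U_q},\qquad\eta_t=\frac{\alpha_t(H-t)}{2q_t},
$$

and set $\alpha_t=\eta_t=0$ otherwise. The steps outside $I$ carry at most half of $U_q$, so $\sum_t\alpha_t\ge4\Delta$. By (2), for $t\in I$,

$$
\eta_t\le\frac{4\Delta H}{U_qq_t^{1/3}}\le\frac{4\sqrt2\,\Delta H^{3/2}}{\|q\|_{2/3}}\le\frac12.
$$

Since $p_t\eta_t^2=\alpha_t^2/q_t=64\Delta^2q_t^{1/3}/U_q^2$ on $I$, we also have

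$$
\sum_t(p_t\eta_t^2)^2\le\big(64\Delta^2/\|q\|_{2/3}\big)^2.\tag{3}
$$

**The alternatives.** Fix a chain $i$ and signs $\xi_t\in\{\pm1\}$. The MDP $\mathcal M_{i,\xi}$ differs from $\mathcal M_0$ only in state $i$ at steps $t\ge2$. There, action $a$ moves to $s_\pm$ with probability $p_t(1\pm a\xi_t\eta_t)/2$.

The probability of staying does not depend on $a$, and $p_t\eta_t(H-t)/2=\alpha_t$. Thus, for $t\in I$, the action $-\xi_t$ has gap $2\alpha_t\ge8\Delta/H$. After entering, the agent is still at $i$ at any given step with probability at least $1/2$. Hence entering and then playing $\xi$ has value at least $(H-1)/2+2\Delta$, and skipping at $i$ has gap at least $\Delta$. In particular, the guarantee $G$ applies to every $\mathcal M_{i,\xi}$, as well as to $\mathcal M_0$.

**Removing adaptivity.** For each chain, draw in advance a table of independent variables $y_{e,t}\in\{-1,0,1\}$. Suppose that the agent plays $a$ at step $t$ of its $e$-th entry, while still in the chain. It stays if $y_{e,t}=0$, and it moves to $s_\pm$ if $ay_{e,t}=\pm1$.

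We obtain $\mathcal M_0$ when $y_{e,t}=\pm1$ with probability $p_t/2$ each. We obtain $\mathcal M_{i,\xi}$ by changing these probabilities to $p_t(1\pm\xi_t\eta_t)/2$ in the table of chain $i$. Neither law depends on the actions.

Let $\Pr_0$ be the law under $\mathcal M_0$. Let $\Pr_1$ be the law under $\mathcal M_{i,\xi}$ with uniformly random $\xi$. Under both, the columns of the table are independent. Set

$$
n^\star=\frac{\|q\|_{2/3}\sqrt\ell}{64\Delta^2},\qquad n=\lfloor\min\{n^\star,K_0/2\}\rfloor.
$$

Let $E$ be the event that chain $i$ is entered at most $n$ times. It is determined by the first $n$ rows of table $i$, the other tables, and the algorithm's randomness. Data processing, Lemma 4.1 and (3) give

$$
\mathrm{kl}\big(\Pr\nolimits_0(E),\Pr\nolimits_1(E)\big)\le\frac{n^2}2\sum_t(p_t\eta_t^2)^2\le\frac\ell2.\tag{4}
$$

**From testing to regret.** On $E$, the agent skips at $i$ at least $K_0/2$ times. Hence $G\ge\Pr_1(E)\Delta K_0/2$, that is, $\Pr_1(E)\le e^{-\ell}/4$. If $\Pr_0(E)>1/2$, the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ would make the left side of (4) exceed $\ell/2$. Therefore $\Pr_0(E)\le1/2$.

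On $\mathcal M_0$, chain $i$ is thus entered at least $(n+1)/2$ times in expectation. Summing over $i$ gives

$$
\mathbb E(\mathrm{Regret}(T))\ge\tfrac12M\Delta\min\{n^\star,K_0/2\}.
$$

The left side is at most $G<\Delta K_0/8$, so the minimum equals $n^\star$. ∎

*Proof of Corollary 3.2.* Suppose that $a+1/p<3/2$. Let $b=c/(1-\theta)$, and take

$$
S=4,\qquad q_t\equiv1/16,\qquad\Delta=H^{-b},\qquad K=\lceil H^{c+2b+7}\rceil.
$$

For large $H$, condition (2) holds and $\iota_1=O(\log H)$. On every MDP of this size with $\Delta_{\min}\ge\Delta/H$, the assumed bound is at most $G=H^{c+b+6}$, because $\mathbb Q^\star_t\le H^2$. Thus $\ell\ge1$, and Theorem 3.1 gives regret $\Omega(H^{3/2}/\Delta)$ on $\mathcal M_0$.

On $\mathcal M_0$, the sum over suboptimal triples vanishes, and $H^c\Delta^{-\theta}=1/\Delta$. The assumed bound is therefore $O(H^{a+1/p}(\log H)^c/\Delta)$. This is a contradiction for large $H$. ∎

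## D Properties of TieTest

Fix one phase of the copy for $s_1$, and assume that none of its optimal triples has been discarded so far. Let $\mathcal E_1$ be the event that the conclusion of Lemma B.1 holds in Step 1 for each visit count and, given that count, for each next-state count. It fails with probability at most $2D(S+1)e^{-\iota}$.

Let $\hat d_x^\pi$ be the occupancy under $\hat{\mathbb P}$ when we start at the triple $x$ and then follow $\pi$. For active $\pi$, $x$ and $y$,

$$
\hat d^\pi(x)\le\kappa(x)/L,\qquad\kappa(x)\,\hat d_x^\pi(y)\le\kappa(y).\tag{5}
$$

The second inequality holds because following $\pi_x$ up to $x$ and $\pi$ afterwards gives $\mu(x)\hat d^\pi_x(y)\le\mu(y)$. Note also that $\kappa(s,a,h)$ is the same for all active $a$.

**Lemma D.1.** *Under $\mathcal E_1$, we have $\hat{\mathbb P}_x\le\mathbb P_x$ for every active $x$. Moreover:*

*(a) $(\mathbb P_x-\hat{\mathbb P}_x)f\le\sqrt{80S\iota^2\,\mathbb P_xf^2/\kappa(x)}$ for all $f\ge0$;*

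*(b) $\mathbb P_xf\le(1+1/H)\hat{\mathbb P}_xf+\Gamma/\kappa(x)$ for all $0\le f\le H^2$.*

*Proof.* Entrywise, $\sqrt{\mathbb P_x}-2\sqrt{\iota/m(x)}\le\sqrt{\hat{\mathbb P}_x}\le\sqrt{\mathbb P_x}$. This is trivial if $x$ had no visit. Hence $\pi_x$ visits $x$ with probability at least $\mu(x)$, and

$$
L\mu(x)\le\big(\sqrt{m(x)}+\sqrt\iota\big)^2\le4\iota\,m(x).
$$

So $\kappa(x)\le5\iota m(x)$, and $\sqrt{\mathbb P_x}\le\sqrt{\hat{\mathbb P}_x}+\sqrt{20\iota^2/\kappa(x)}$. It follows that, entrywise,

$$
\mathbb P_x-\hat{\mathbb P}_x\le\sqrt{80\iota^2\,\mathbb P_x/\kappa(x)},\qquad\mathbb P_x\le(1+1/H)\hat{\mathbb P}_x+40H\iota^2/\kappa(x).
$$

The first inequality and Cauchy–Schwarz give (a). The second gives (b), since $40H^3S\iota^2\le\Gamma$. ∎

**Lemma D.2.** *Let $\psi=V^\star-\hat V$. Under $\mathcal E_1$, for every active $x=(s,a,h)$:*

*(a) $Q^\star(x)-\hat Q(x)$ and $\psi_h(s)$ lie in $[0,\sqrt{\Gamma/\kappa(x)}]$;*

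*(b) $x$ survives if it is optimal, and $\Delta_x\le2\sqrt{\Gamma/\kappa(x)}$ if it survives;*

*(c) $0\le(\mathbb P_x-\hat{\mathbb P}_x)\psi\le\Gamma/\kappa(x)$;*

*(d) $\mathbb V_x(\hat V)\le4u(x)^2+5\Gamma^2/\kappa(x)$.*

*Moreover, $U^{3/2}\le B(s_1)$.*

*Proof.* (a) Nonnegativity follows from $\hat{\mathbb P}\le\mathbb P$. By Lemma D.1(a),

$$
Q^\star(x)-\hat Q(x)\le\sqrt{80H^2S\iota^2/\kappa(x)}+\hat{\mathbb P}_x\psi.
$$

This also holds if $x$ had no visit, since then $\kappa(x)\le5\iota$ and the square root exceeds $H$. Unroll the inequality along an optimal policy $\pi^\star$, which is active. By Cauchy–Schwarz and (5),

$$
\sum_y\hat d^{\pi^\star}_x(y)\,\kappa(y)^{-1/2}\le\sqrt{HD/\kappa(x)}.
$$

Since $80H^3SD\iota^2\le\Gamma$, the bound on $Q^\star-\hat Q$ follows. Applying it to an optimal action bounds $\psi_h(s)$.

(b) An optimal $x$ has $\hat Q(x)+\sqrt{\Gamma/\kappa(x)}\ge V_h^\star(s)\ge\hat V_h(s)$. A surviving $x$ has $\Delta_x\le\psi_h(s)+\hat V_h(s)-\hat Q(x)\le2\sqrt{\Gamma/\kappa(x)}$.

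(c) Part (a) and (5) give $\hat{\mathbb P}_x\psi^2\le S\Gamma/\kappa(x)$. By Lemma D.1(b),

$$
\mathbb P_x\psi^2\le3S\Gamma/\kappa(x).\tag{6}
$$

Now apply Lemma D.1(a) and use $240S^2\iota^2\le\Gamma$.

(d) Let $\hat s^2=\min_{c\in[0,H]}\hat{\mathbb P}_x(\hat V-c)^2$. Lemma D.1 gives $\hat s^2\le\mathbb V_x(\hat V)\le2\hat s^2+\Gamma/\kappa(x)$. Since $\hat s\le u(x)+\Gamma/\sqrt{\kappa(x)}$, part (d) follows.

Finally, (6) and the triangle inequality give $\hat s\le\sigma_x+\Gamma/\sqrt{\kappa(x)}$, so $u(x)\le\sigma_x$. If $\mu(x)=0$, then $\kappa(x)=1$ and $u(x)=0$. Thus only reachable triples contribute to $U$. ∎

Define $g(x)=\Delta_x$ for surviving triples with $h\ge2$, and $g(x)=0$ otherwise. By Lemma D.2(b),

$$
g(x)\le\frac{g(x)^2}{\Delta_{\ge2}}\le\frac{4\Gamma}{\kappa(x)\Delta_{\ge2}}.\tag{7}
$$

**Lemma D.3.** *Condition on pilot data that satisfy $\mathcal E_1$. With probability at least $1-(2D+A+1)e^{-\iota}$, Step 4 is carried out and discards no optimal action, and every first action $a$ that it keeps satisfies*

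$$
\Delta_1(s_1,a)\lesssim\sqrt{\frac{B(s_1)}N}+\frac{\Gamma^2}N\Big(1+\frac1{\Delta_{\ge2}}\Big).\tag{8}
$$

*Proof.* **The batches.** If $n(x)\ge1$, one of the runs in Step 3 visits $x$ a binomial number of times with mean at least $8Jn(x)$. By Lemma B.1, all batches are filled except with probability $2De^{-\iota}$. We may draw an independent sequence of next states for each triple in advance and define the $Y^l$ from these sequences. Then the $Y^l$ are i.i.d. with independent coordinates.

If $n(x)\ge1$, then $n(x)\ge N\rho(x)/2$ and $n(x)\ge\kappa(x)/3$. If $n(x)=0$, then $\kappa(x)<2$.

**The design.** If $u(x)>0$, then $\mu(x)>0$ and hence $\rho(x)>0$. First-order optimality of $\rho$ gives $\sum_{u(x)>0}u(x)^{4/3}\hat d^\pi(x)/\rho(x)\le U$ for every active $\pi$. Together with (5) and $\hat d^\pi\le1$, this yields

$$
\|v^{1/2}\hat d^\pi\|_2^2\le\frac{U^{3/2}}N+\frac{D\Lambda^2}{L^2}\le R^2.\tag{9}
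$$

**The mean.** For $x=(s,a,h)$, let $\vartheta(x)=\psi_h(s)-\hat{\mathbb P}_x\psi-\Delta_x$. For a surviving policy $\pi$ with first action $a$, telescoping gives

$$
\langle\hat d^\pi,\vartheta+g\rangle=\psi_1(s_1)-\Delta_1(s_1,a).\tag{10}
$$

If $n(x)\ge1$, the Bellman equation gives $\mathbb EY^l(x)=\vartheta(x)-(\mathbb P_x-\hat{\mathbb P}_x)\psi$. If $n(x)=0$, setting $Y^l(x)=0$ changes this value by at most $H\le\Gamma/\kappa(x)$. By Lemma D.2(c), $|\mathbb EY^l(x)-\vartheta(x)|\le2\Gamma/\kappa(x)$ in both cases. Therefore

$$
\|v^{-1/2}(\mathbb EY^l-\vartheta)\|_2\le2\Gamma\sqrt D/\Lambda\le1.\tag{11}
$$

Let $z=\Pi v^{-1/2}\mathbb EY^l$. By (10), $\Pi v^{-1/2}(\vartheta+g)=0$. Hence (7) and (11) imply

$$
\|z\|_2\le1+\frac{4\Gamma\sqrt D}{\Lambda\Delta_{\ge2}}.\tag{12}
$$

**The fluctuations.** Let $\lambda_x$ be the variance of $v(x)^{-1/2}Y^l(x)$. By Lemma D.2(d),

$$
\lambda_x\le\frac{8u(x)^{2/3}}{\sqrt U}+\frac{15}\Gamma,
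$$

where the first term is omitted if $u(x)=0$. Hence $\|\lambda\|_2\le9$. The covariance $\Sigma=\Pi\,\mathrm{diag}(\lambda)\,\Pi$ therefore has Frobenius norm at most 9.

Each inner product in the definition of $\chi$ has mean $\|z\|_2^2$ and variance

$$
\|\Sigma\|_F^2+2z^\top\Sigma z\le81+18\|z\|_2^2.
$$

By (9) and (11), each inner product in $F(a)$ has variance at most $9R^2$, and its mean is within $R$ of $\langle\hat d^{\pi_a},\vartheta\rangle$. Apply Chebyshev's inequality at two standard deviations, and then Lemma B.2. Except with probability $(A+1)e^{-\iota}$,

$$
\big|\chi-\|z\|_2^2\big|\le\tfrac12\|z\|_2^2+54,\qquad\big|F(a)-\langle\hat d^{\pi_a},\vartheta\rangle\big|\le7R\quad\text{for all surviving }a.\tag{13}
$$

In particular, $\|z\|_2\le\sqrt{2\chi_+}+11$.

**The decision.** By (10), (13) and $g\ge0$, every surviving first action $a$ has

$$
F(a)\le\psi_1(s_1)-\Delta_1(s_1,a)+7R.\tag{14}
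$$

Let $a^\star$ be an optimal first action, and let $\pi^\star$ start with $a^\star$ and use only optimal triples. This policy survives, and $\langle\hat d^{\pi^\star},\vartheta\rangle=\psi_1(s_1)$. The vector $v^{1/2}(\hat d^{\pi^\star}-\hat d^{\pi_{a^\star}})$ lies in the range of $\Pi$. So (9) and (11) give

$$
\big|\langle\hat d^{\pi^\star}-\hat d^{\pi_{a^\star}},\vartheta\rangle\big|\le2R(\|z\|_2+1)\le R(24+3\sqrt{\chi_+}).
$$

Consequently,

$$
F(a^\star)\ge\psi_1(s_1)+7R-w.\tag{15}
$$

By (14) and (15), $a^\star$ is kept, and every kept action has gap at most $2w$. Finally, (12) and (13) give

$$
w\lesssim R(1+\|z\|_2)\lesssim\sqrt{\frac{U^{3/2}}N}+\frac{\sqrt{D\Gamma^3}}L+\frac{D\Gamma}{L\Delta_{\ge2}}.
$$

This implies (8), since $N=DL$, $D^3\le\Gamma$ and $U^{3/2}\le B(s_1)$. ∎

## E Proof of Theorem 3.3

Each copy uses only its own data. Its run is therefore a prefix of a stand-alone run of $K$ episodes, whatever the adversary does. We bound the regret of each stand-alone run.

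If all earlier phases succeed, the events of Appendix D fail in the current phase with probability at most $8D^2e^{-\iota}$. By induction and a union bound, they hold in every completed phase of every copy, except with probability $1/K$. The failure event contributes at most $H$ to the expected regret.

Phase $j$ lasts $O(\iota N)$ episodes, and there are $O(\iota)$ phases. Phase 0 costs $O(\iota DH)$. A policy $\pi$ played in phase $j+1$ was kept in phase $j$, and we use the quantities of phase $j$ below. Let $a$ be its first action. Applying Lemma D.1(b) to $V^\star-V^\pi$ at each step gives

$$
(V_1^\star-V_1^\pi)(s_1)\le\Delta_1(s_1,a)+e\sum_x\hat d^\pi(x)\Big(g(x)+\frac\Gamma{\kappa(x)}\Big).\tag{16}
$$

By (5) and (7), the sum in (16) is $O(\Gamma^2(1+1/\Delta_{\ge2})/N)$. The gap $\Delta_1(s_1,a)$ is bounded by (8).

Suppose that $N\ge C'B(s_1)/\Delta_{\min,1}(s_1)^2$ for a large enough universal constant $C'$. Then either $\Delta_1(s_1,a)=0$, or the square-root term in (8) accounts for at most half of that gap and can be absorbed. Over the remaining phases, the square-root terms contribute a geometric sum

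$$
\sum_j\iota\sqrt{B(s_1)N}\lesssim\frac{\iota B(s_1)}{\Delta_{\min,1}(s_1)}.
$$

All other terms contribute $O(\iota^2\Gamma^2(1+1/\Delta_{\ge2}))$. Summing over $s_1$ proves the first bound.

For the second bound, use Lemma D.2(b) and $\hat d^\pi(x)\le\sqrt{\kappa(x)/L}$ in (16). The regret per episode is then $O(D\Gamma/\sqrt L)$. Completed phases have $L\le K$, so each copy has regret $O(\iota D^2\Gamma\sqrt K)$. ∎

## F Proof of Theorem 3.4

We recall the algorithm, writing $\iota_0=\log(16SAT^2)$. UCB-Bernstein+ starts from $Q\equiv H$, sets $V=\max_aQ$, and acts greedily. It splits the visits to each triple into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$. After a stage of length $n$, it replaces $Q(x)$ by the smaller of $Q(x)$ and

$$
r(x)+\bar V+\min\Big\{8\sqrt{W\iota_0/n}+119H\iota_0/n,\ 2H\sqrt{\iota_0/n}\Big\}.\tag{17}
$$

Here $\bar V$ and $W$ are the empirical mean and variance of the next-state estimates recorded during the stage.

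We use Lemma G.3 of ZXZ. It states that, with probability at least $1-3\delta$, the number of steps at which the played triple has $Q-Q^\star\ge\Delta$ is $O(H^6SA\iota_0/\Delta^2)$.

Set $\bar n=\|q\|_{1/2}\iota_0/(16\Delta^2)$. By (2) and $\|q\|_{1/2}\ge\|q\|_{2/3}$, we have $\bar n\ge2H$. Define

$$
\epsilon_H=0,\qquad\epsilon_t=(1-p_t)\epsilon_{t+1}+\sqrt{q_t\iota_0/\bar n}\quad(2\le t<H).
$$

The square roots sum to $4\Delta$, so $\epsilon_t\le4\Delta$ and $\epsilon_2\ge2\Delta$.

For $x=(i,a,t)$ with $2\le t<H$, let $f_x$ be $V^\star_{t+1}$ with its value at $i$ raised by $\epsilon_{t+1}$. Then $0\le f_x\le H$. Conditioning on whether the agent leaves the chain shows that $\mathbb V_x(f_x)\ge q_t$. Apply Lemma B.3, with $\iota_0$, to $f_x$ in every stage of every such triple. These events and the event of ZXZ hold together with probability at least $1-5\delta\ge1/2$. We work on their intersection.

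Suppose that chain $i$ is entered at most $H\bar n/2$ times. Since $e_j\le H+\sum_{l<j}e_l/H$, every completed stage in that chain after step 1 has length at most $\bar n$. We claim that, at all times,

$$
Q_t(i,a)\ge Q_t^\star(i,a)+\epsilon_t\qquad\text{for all }a\text{ and }2\le t\le H.\tag{18}
$$

This holds at initialization and for $t=H$. At the absorbing states, $V\ge V^\star$ always holds, because their transitions are deterministic.

Assume (18) for step $t+1$, and consider a stage of $x=(i,a,t)$. Each recorded estimate exceeds $f_x(s')$ by an amount in $[0,H]$. Let $\bar e$ be the mean excess, and let $\hat\nu$ and $\hat\sigma^2$ be the empirical mean and variance of $f_x(s')$. As in the monotonicity argument of Zhang, Ji and Du (2021),

$$
\bar V=\hat\nu+\bar e,\qquad\sqrt W\ge\hat\sigma-\sqrt{H\bar e},\qquad8\sqrt{H\bar e\iota_0/n}\le\bar e+16H\iota_0/n.
$$

Hence (17) is at least

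$$
r(x)+\hat\nu+\min\Big\{8\hat\sigma\sqrt{\iota_0/n}+103H\iota_0/n,\ 2H\sqrt{\iota_0/n}\Big\}.
$$

By Lemma B.3, this is at least $r(x)+\mathbb P_xf_x+\sqrt{q_t\iota_0/\bar n}=Q^\star(x)+\epsilon_t$. This proves (18) by backward induction.

Entering is a deterministic transition, so at all times

$$
Q_1(i,\text{enter})\ge Q_1^\star(i,\text{enter})+2\Delta=Q_1^\star(i,\text{skip})+\Delta.
$$

Whenever the agent skips at $i$, the played triple therefore has $Q-Q^\star\ge\Delta$. Counting entries and skips gives

$$
K_0\le H\bar n/2+O(H^6S\iota_0/\Delta^2).
$$

Since $\|q\|_{1/2}\le H^3$, this contradicts the assumption on $K$ when $C$ is large.

Thus, with probability at least $1/2$, every chain is entered more than $H\bar n/2$ times. The expected regret is at least $M\Delta H\bar n/4$, which proves the theorem because $\iota_0\ge\iota_1$. ∎
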